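# Long-time spatial localization in slow–fast excitable media: a sharp criterion for the stochastic FitzHugh–Nagumo lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling methods for large stochastic models of excitable media rely on a spatially localized covariance matrix. For the FitzHugh–Nagumo lattice with diffusion and mean field interaction, localization is known on bounded time intervals. This article treats all times, in the regime where the activator is noisy and sufficiently fast. Let $w$ be the mean field strength and $\chi$ the susceptibility of an associated lattice $\varphi^4$ model. If $\chi<\infty$ and $w\chi<1$, then on large tori with i.i.d. Gaussian initial data the covariances are bounded by $C(e^{-b\,\mathrm{dist}}+w/N)$. The bound is uniform in time, in the number $N$ of sites and in the small time scale ratio. It holds for every excitability parameter and every inhibitor noise level, and the condition is necessary for a bound of this generality. On a ring, the condition allows diffusion of any fixed strength, provided $w$ is small. If $\chi<\infty$ and $w\chi>1$, the medium oscillates collectively and spatial averaging is inconsistent at a fixed small time scale ratio. This is proved for a range of excitability parameters, weak nonzero inhibitor noise and generic homogeneous initial data.

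## 1 Introduction

Nerve tissue, heart muscle and many chemical reactions are modeled as excitable media, in which a fast activator is restrained by a slow inhibitor [3]. Noise and spatial coupling make these models high dimensional and strongly non-Gaussian, and only a few simulations are usually affordable. Two common remedies are to discard the far off-diagonal entries of the sample covariance, and to replace ensemble averages by spatial averages [2]. Both require distant sites to be nearly uncorrelated.

Chen, Majda and Tong [1] justified these remedies on bounded time intervals. For a class of systems with $N$ sites, they bounded the covariance by an exponentially decaying local term plus a mean field term of order $1/N$. Their constant grows exponentially in time unless a linear comparison system is contractive. That condition never holds for their main example, the stochastic FitzHugh–Nagumo (FHN) lattice. Their simulations show spatial averaging succeeding in some regimes and failing in others, and they attribute the failures to strong diffusion or strong mean field interaction. This leaves open which couplings keep the medium localized for all time.

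The closest rigorous long-time results concern FHN networks without lattice diffusion. For weak mean field coupling, Mischler, Quiñinao and Touboul [4] prove stability of the stationary state, and Colombani and Le Bris [5] prove propagation of chaos uniformly in time. Luçon and Poquet [6, 7] obtain oscillations when the intrinsic dynamics is weak compared with the coupling and the noise. These works do not require a fast activator, and they do not locate a transition between the two regimes. Transitions have been studied by moment closure [8], and rigorously in related Curie–Weiss models [9, 10]. For discrete spins, the uniqueness regime is stable under small nonreversible perturbations [11]. A slow inhibitor is not such a perturbation, because the unperturbed system conserves the inhibitor at every site.

This article gives a criterion when the ratio $\epsilon$ of the two time scales is small. The FHN lattice is not reversible, but the criterion involves only the equilibrium susceptibility $\chi$ of the activator and the mean field strength $w$. Theorem 2.1 shows that a bound of the form found in [1] holds uniformly in time, in large $N$ and in small $\epsilon$, for all values of the inhibitor parameters, if and only if $\chi<\infty$ and $w\chi<1$. Theorem 2.2 shows that when $\chi<\infty$ and $w\chi>1$, spatial averaging fails at fixed small $\epsilon$, for suitable inhibitor parameters and initial data.

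The mechanism is that the averaged activator responds to the inhibitor through a covariance matrix. This matrix is positive definite, so the slow dynamics contracts even when an isolated deterministic unit oscillates. To control the matrix for every inhibitor profile, we use the correlation inequality of Ding, Song and Sun [12] in the form given by Bauerschmidt and Dagallier [13]. The main work is to average the Jacobian of the flow with an error that has the same spatial profile as the desired bound, including its entries of size $1/N$. We must also handle sites with a large inhibitor, where the contraction degenerates.

Section 2 states the results and their consequences for sampling. Section 3 presents the steps of the analysis, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Problem setup and main results

Consider the torus $(\mathbb Z/n\mathbb Z)^D$ with $N=n^D$ sites, graph distance $\mathbf d$ and nearest neighbor Laplacian $\Delta$. The state $x_i=(u_i,v_i)$ follows

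$$
\begin{aligned}
\epsilon\,du_i&=\Big(u_i-\tfrac13u_i^3-v_i+d_u\Delta u_i+w(\bar u-u_i)\Big)dt+\sqrt\epsilon\,\delta_1\,dW_i,\\
dv_i&=(u_i+a)\,dt+\delta_2\,dW_i' .
\end{aligned}\tag{2.1}
$$

A bar denotes the spatial average, and the Wiener processes are independent. We take $\epsilon\in(0,1]$, $\delta_1>0$, $d_u,w,\delta_2\ge0$ and $a\in\mathbb R$. The $x_i(0)$ are i.i.d. with a fixed, possibly degenerate, Gaussian law. For $D=1$ this is the FHN model of [1].

Put $\beta=2/\delta_1^2$. For $v\in\mathbb R^N$ define

$$
H_v(u)=\sum_i\Big(\frac{u_i^4}{12}+\frac{w-1}2u_i^2+v_iu_i\Big)-\frac{d_u}2\,u\cdot\Delta u,\qquad \nu_v(du)\propto e^{-\beta H_v(u)}du .
$$

The susceptibility of this lattice $\varphi^4$ model is

$$
\chi=\limsup_{N\to\infty}\chi_N,\qquad \chi_N=\beta\sum_j\nu_0(u_0u_j).
$$

It depends only on $D,d_u,w,\delta_1$. We call the medium *subcritical* if

$$
\chi<\infty\quad\text{and}\quad w\chi<1. \tag{2.2}
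$$

For a $C^1$ function $G$ with bounded gradient, write $\ell_i(G)=\sup|\nabla_{x_i}G|$.

**Theorem 2.1.** *Fix $D,d_u,w,\delta_1$.*

*(a) Assume (2.2). For every $a$, every $\delta_2\ge0$ and every initial law as above, there are $\epsilon_0,N_0,b,C>0$ such that*

$$
\big|\operatorname{cov}\big(G(x(t)),G'(x(t))\big)\big|\le C\sum_{i,j}\ell_i(G)\ell_j(G')\Big(e^{-b\,\mathbf d(i,j)}+\frac wN\Big) \tag{2.3}
$$

*for all $t\ge0$, $\epsilon\le\epsilon_0$, $N\ge N_0$ and all $G,G'$.*

*(b) Conversely, if the conclusion of (a) holds for $a=\delta_2=0$ and $x(0)=0$, then (2.2) holds.*

Part (b) uses the uniformity in $\epsilon$. The next theorem gives a stronger failure at fixed $\epsilon$. Let $M_N(h)=\nu_{-h\mathbf 1}(u_0)$. If $\chi<\infty$, then $M_N$ converges to an odd, nondecreasing $C^1$ function $M$ with $M'(0)=\chi$ (Lemma 3.1).

**Theorem 2.2.** *Assume $\chi<\infty$, and suppose that for some $h_a$,*

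$$
M(h_a)=-a,\qquad wM'(h_a)>1. \tag{2.4}
$$

*Let $x_i(0)=(u^0,v^0)$ be deterministic, with $v^0\ne-wa-h_a$. There are $c,L,\delta_*,\epsilon_0>0$ such that the following hold for each fixed $\delta_2\in(0,\delta_*]$ and $\epsilon\le\epsilon_0$.*

*(a) With probability tending to one as $N\to\infty$, the process $\bar u+a$ takes a value above $c$ and a value below $-c$ in every subinterval of $[0,N^2]$ of length $L$.*

*(b) $\displaystyle\liminf_{N\to\infty}\int_{N^2}^{N^2+1}\operatorname{var}\bar u(t)\,dt\ge c$.*

If $\chi<\infty$ and $w\chi>1$, then (2.4) holds for all $a$ in an interval around zero.

### 2.1 Spatial averaging over long times

Let $g$ have bounded gradient and depend on a fixed finite set of sites. Let $\hat g_N(t)$ be the average of its $N$ translates at time $t$. This is an unbiased estimator of $\mathbb Eg(x(t))$. In the setting of Theorem 2.1(a), summing (2.3) gives

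$$
\sup_{t\ge0}\operatorname{var}\hat g_N(t)\le C/N .
$$

Thus one simulation attains the Monte Carlo rate of $N$ independent samples at every time. In the setting of Theorem 2.2, the same supremum stays bounded away from zero for $g=u_0$.

### 2.2 Banding the covariance matrix

Take $w=0$ in Theorem 2.1(a). Let $\mathsf C(t)$ be the covariance matrix of $x(t)$, and let $\mathsf C^R(t)$ retain its blocks with $\mathbf d(i,j)\le R$. Bounding the operator norm by row sums gives

$$
\sup_{t\ge0}\|\mathsf C(t)-\mathsf C^R(t)\|\le Ce^{-bR/2}.
$$

A single localization radius therefore serves for forecasts of any length.

### 2.3 Preliminaries

Constants $c,C$ may change from line to line. They do not depend on $N$, $\epsilon$, time or the initial state unless this is stated. Throughout, $N$ is sufficiently large. For matrices, $\le$ and $|\cdot|$ are entrywise, and $\preceq$ is the order of quadratic forms. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, $\langle y,z\rangle_N=y\cdot z/N$ and $|z|_N^2=\langle z,z\rangle_N$. A scalar added to a vector is added to each entry.

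For $b\in[0,1]$ define the matrices and weights

$$
\gamma_b(i,j)=\frac{e^{-b\,\mathbf d(i,j)}}{(1+\mathbf d(i,j))^{D+1}},\qquad \kappa_b(i,j)=\gamma_b(i,j)+\frac wN,\qquad \omega_i(v)=\sum_k\kappa_0(i,k)\cosh v_k\ge1 .
$$

Their row sums are bounded. The triangle inequality gives

$$
\kappa_b(i,k)\kappa_b(k,j)\le C\kappa_b(i,j)\big(\kappa_0(i,k)+\kappa_0(k,j)\big),
$$

and likewise for $\gamma_b$. Hence $\kappa_b^2\le C_0\kappa_b$, $\gamma_b^2\le C_0\gamma_b$ and $\sum_k\kappa_0(i,k)\omega_k\le C_0\omega_i$. For $q\ge1$, Jensen's inequality then gives

$$
\sum_k\kappa_b(i,k)\kappa_b(k,j)(\omega_i+\omega_k+\omega_j)^{1/q}\le C\,\Gamma_b(i,j),\qquad \Gamma_b(i,j):=\kappa_b(i,j)(\omega_i+\omega_j)^{1/q}. \tag{2.5}
$$

These constants are independent of $b$.

## 3 Analysis of covariance matrices

The letters $t,\tau$ denote the original time, while $s,r,\sigma$ denote the fast time $t/\epsilon$. Put

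$$
\Pi=\mathbf 1\mathbf 1^T/N,\qquad Q^0=d_u\Delta-wI,\qquad Q=Q^0+w\Pi .
$$

In fast time, (2.1) is the *full system*

$$
du=(u-u^3/3-v+Qu)\,ds+\delta_1dW,\qquad dv=\epsilon(u+a)\,ds+\sqrt\epsilon\,\delta_2dW'.
$$

Holding $v$ constant gives the *frozen system*, which is reversible for $\mu_v\propto e^{\beta wN\bar u^2/2}\nu_v$. Replacing also $Q$ by $Q^0$ gives the *local system*, which is reversible for $\nu_v$.

Along any path $u$, let $\Phi(s,r)$ be the propagator of $\operatorname{diag}(1-u_k^2)+Q$, and let $\Psi(s,r)$ be the propagator with $Q^0$ in place of $Q$. In this section, expectations refer to an arbitrary deterministic initial state.

### 3.1 The fast activator

**Lemma 3.1.** *Suppose $\chi<\infty$. There is $b_0\in(0,1]$ such that, for the local system with any $v$,*

$$
|\mathbb Eu_i(s)-\nu_v(u_i)|\le Ce^{-cs}\quad(s\ge1),\qquad \mathbb E\Psi(s,0)\le Ce^{-cs}\gamma_{b_0}\quad(s\ge0).
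$$

*Moreover, $M_N$ and $M_N'$ converge locally uniformly.*

From now on $\gamma=\gamma_{b_0}$ and $\kappa=\kappa_{b_0}$. Define $K(v)=\beta\operatorname{cov}_{\mu_v}(u)$.

**Lemma 3.2.** *Assume (2.2). The measures $\mu_v$ satisfy a log-Sobolev inequality uniformly in $v$ and $N$. Moreover $K=K^0+K^1$, where both matrices are symmetric and*

$$
|K^0|\le C\gamma,\qquad K^0\succeq c\operatorname{diag}\big((1+\log\omega_k)^{-2/3}\big),\qquad |K^1_{ij}|\le Cw/N,\qquad K^1\succeq0 .
$$

Individual trajectories can separate quickly, so we work with a moment just above the first.

**Proposition 3.3.** *Assume (2.2). There is $p\in(1,2]$ with the following property. For a random matrix $A$, put $[\![A]\!]=\max_{i,j}\|A_{ij}\|_p/\kappa(i,j)$. Then*

$$
[\![\Phi(s,0)]\!]\le Ce^{-cs}
$$

*for the frozen system, and for the full system with small $\epsilon$.*

We fix $q=p/(p-1)\ge2$ in (2.5).

### 3.2 A linear surrogate for the inhibitor

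Let $J$ be the Jacobian of the full flow with respect to the initial state. Write $|J_{ij}|$ for the operator norm of its $2\times2$ block, and $J^u$ for the derivatives with respect to $u(0)$. A variation $(\xi,\eta)$ of $(u,v)$ solves

$$
\xi(s)=\Phi(s,0)\xi(0)-\int_0^s\Phi(s,r)\eta(r)\,dr,\qquad \eta(s)=\eta(0)+\epsilon\int_0^s\xi(r)\,dr. \tag{3.1}
$$

If $A$ is measurable at time $r$, Proposition 3.3 and the Markov property give

$$
[\![\Phi(s,r)A]\!]\le Ce^{-c(s-r)}[\![A]\!]. \tag{3.2}
$$

Gronwall's inequality therefore yields

$$
[\![J(t)]\!]\le Ce^{Ct},\qquad [\![J^u(t)]\!]\le C(e^{-ct/\epsilon}+\epsilon e^{Ct}). \tag{3.3}
$$

To turn this growth into decay, we compare $\eta$ with the solution of

$$
\frac{dU}{ds}=-\epsilon K\big(v(S\lfloor s/S\rfloor)\big)U,\qquad U(0)=I. \tag{3.4}
$$

Freezing the slow variable on blocks is Khasminskii's device [18].

**Proposition 3.4.** *Assume (2.2), and let $\xi(0)=0$, $\eta(0)=I$. Given $\tau,\theta>0$, there are $S,\epsilon_0>0$ such that $[\![\eta(s)-U(s)]\!]\le\theta$ for all $\epsilon\le\epsilon_0$, all $s\le\tau/\epsilon$ and all initial states.*

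### 3.3 Long time stability

The surrogate contracts only weakly where $\omega_k$ is large. Such sites recover quickly.

**Lemma 3.5.** *For all parameter values and every $\Lambda>0$,*

$$
\mathbb E\,\omega_j(v(t))\le C_\Lambda\big(e^{-\Lambda t}\omega_j(v(0))+1\big).
$$

Weighting the Jacobian by a Lyapunov function, as Hairer and Mattingly do in [19], but with a separate weight at each site, gives the central estimate.

**Theorem 3.6.** *Assume (2.2). There is $b>0$ such that, for small $\epsilon$ and all $t\ge0$,*

$$
\mathbb E|J_{ij}(t)|\le Ce^{-ct}\,\Gamma_b(i,j),\qquad \mathbb E|J^u_{ij}(t)|\le C(e^{-ct/\epsilon}+\epsilon e^{-ct})\,\Gamma_b(i,j),
$$

*where $\Gamma_b$ is evaluated at $v(0)$.*

The second bound compensates for the activator noise, whose variance is of order $1/\epsilon$.

### 3.4 Supercritical mean field interaction

In the setting of Theorem 2.2, put

$$
m=\bar u+a,\qquad y=\bar v+wa+h_a,\qquad f(z)=M(h_a+z)+a .
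$$

Let $m_-(s)$ and $m_+(s)$ be the minimum and maximum of $m$ over the window $[s-T,s]$. The pair $(m,y)$ satisfies a closed system of inequalities.

**Lemma 3.7.** *There is $C_*$ with the following property. Given $\theta\in(0,1)$, one can choose $T$, then any sufficiently large integer $S$, and then $\delta_*,\epsilon_0>0$, as follows. For fixed $\delta_2\le\delta_*$ and $\epsilon\le\epsilon_0$, with probability tending to one, $|y(1)-y(0)|\le\theta$ and the following hold at fast times in $[1,(N^2+2)/\epsilon]$:*

*(i) $|m|,|y|\le C_*$, and $\big|y(s')-y(s)-\epsilon\int_s^{s'}m\big|\le\epsilon\theta$ whenever $|s'-s|\le S$;*

*(ii) $f(wm_-(s)-y(s))-\theta\le m(s)\le f(wm_+(s)-y(s))+\theta$ for $s\ge T+1$;*

*(iii) in each block $[k,k+S]$ with integer $k$, the times $s\ge T+1$ with $m_+(s)-m_-(s)\le\theta$ have measure at least $(1-\theta)S$.*

These inequalities force oscillations. Noise eventually removes the oscillation from the ensemble mean, in the spirit of the time dilation argument of [20].

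**Lemma 3.8.** *For a deterministic homogeneous initial state and fixed $\epsilon,\delta_2>0$, one has $|\mathbb E\bar u(t)+a|^2\le C_{\epsilon,\delta_2}N/t$.*

## 4 Test examples

### 4.1 The ring

For $D=1$, the measure $\nu_0$ has a symmetric Hilbert–Schmidt transfer operator with a strictly positive kernel. Its leading eigenvalue is simple and dominant, so $\chi<\infty$ for every $d_u$ and $\delta_1>0$. By the Griffiths inequality, $\chi$ decreases in $w$. Thus (2.2) holds whenever $0\le w<1/\chi|_{w=0}$. On a ring, diffusion of any fixed strength is compatible with localization for all time, once $\epsilon$ is small enough.

### 4.2 Strong mean field interaction

Let $w>1+\delta_1^2/2$, with any $D$ and $d_u$. The Brascamp–Lieb inequality gives $\chi\le1/(w-1)$ and $\nu_0(u_0^2)\le1/(\beta(w-1))<1$. The Cramér–Rao bound (A.6), tested on $\mathbf 1$, gives $\chi_N\ge1/(w-1+\nu_0(u_0^2))$. Hence $w\chi>1$, and Theorem 2.2 applies for $a$ near zero.

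### 4.3 Excitable units without diffusion

For $d_u=0$ the measure $\nu_v$ is a product, and $w\chi=1$ is the critical condition of Dawson's reversible model [10]. Theorem 2.1(a) gives covariances of order $1/N$ between distinct sites, uniformly in time, throughout $w\chi<1$.

Now take $0<w<2/3$ and $1<a<\sqrt{3(1-w)}$. An isolated deterministic unit then has a stable rest state. As $\delta_1\to0$, the one-site measure with mean $-a$ concentrates on the two wells $\pm\sqrt{3(1-w)}$. Therefore

$$
M'(h_a)/\beta\to3(1-w)-a^2>0 .
$$

So (2.4) holds for small $\delta_1$, and Theorem 2.2 gives collective firing of excitable units. For the value $a=1.05$ used in [1], this covers $0<w<0.6325$.

## 5 Conclusions

For a sufficiently fast noisy activator, subcriticality of an equilibrium $\varphi^4$ model is the exact condition for uniform localization of the FHN lattice at all inhibitor parameters. It justifies spatial averaging, and covariance banding when $w=0$, without a time horizon. When $\chi<\infty$ and $w\chi>1$, collective oscillations defeat spatial averaging under the assumptions of Theorem 2.2.

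The results have three limitations. First, $\epsilon_0$ is not explicit and may be very small when the diffusion is strong or the noise is weak. We do not claim that it reaches the value $0.01$ simulated in [1]. Second, for prescribed $a\neq0$ or $\delta_2>0$, localization may persist beyond $w\chi=1$, and that threshold is not determined here. Third, the results concern the law of the model and not covariances conditioned on observations.

## Appendix A. Proofs

### A.1 Pathwise estimates

Put $A_0=2Dd_u+w+1$ and $\hat Q=I+Q/A_0$. This is a symmetric stochastic matrix with $\hat Q\le C\kappa_1$. Expanding the exponential gives $e^{sQ}\le e^{Cs}\kappa_1$, and similarly $e^{sQ^0}\le e^{Cs}\gamma_1$.

Let $z=u-u'$ be the difference of two frozen solutions with the same $v$ and the same noise. Then $\dot z_k=(1-c_k)z_k+(Qz)_k$, where

$$
c_k=\tfrac13\big(u_k^2+u_ku_k'+u_k'^2\big)\ge\max\{z_k^2/12,\ u_k'^2/4\}.
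$$

Comparison, an energy estimate and the maximum principle give

$$
|z(s)|\le e^se^{sQ}|z(0)|,\qquad |z(s)|_N\le e^s|z(0)|_N,\qquad \max_k|z_k(s)|\le C(1+s^{-1/2}). \tag{A.1}
$$

The same holds for the local system, with $Q^0$ in place of $Q$.

Let $Y$ be an independent random walk with generator $Q$, started from $j$ at time $r$. The Feynman–Kac formula reads

$$
\Phi_{ij}(s,r)=e^{s-r}\,\mathsf E_j\Big[\exp\Big(-\int_r^su_{Y(\sigma)}(\sigma)^2d\sigma\Big);\ Y(s)=i\Big]. \tag{A.2}
$$

For $\Psi$, use the killed walk with generator $Q^0$. In particular,

$$
0\le\Phi(s,r)\le e^{C(s-r)}\kappa_1,\qquad 0\le\Psi(s,r)\le e^{C(s-r)}\gamma_1. \tag{A.3}
$$

The function $z\mapsto e^{-z^2}$ is 1-Lipschitz. For two random paths $u,u'$ and $s-r\le T$, Minkowski's inequality therefore gives

$$
\|\Phi_{ij}(s,r)-\Phi'_{ij}(s,r)\|_2\le C_T\,\kappa_1(i,j)\Big(\int_r^s\max_k\mathbb E|u_k-u_k'|^2d\sigma\Big)^{1/2}. \tag{A.4}
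$$

The same holds for $\Psi$, with $\gamma_1$.

The frozen and local systems are gradient diffusions whose potentials have Hessian at least $-I$. For their semigroup $P_s$ and invariant measure $\pi$, this gives the dimension-free bounds [21, 22]

$$
c_s|\nabla P_sF|^2\le P_sF^2-(P_sF)^2\le C_sP_s|\nabla F|^2,\qquad \mathrm{KL}(\lambda P_s|\pi)\le C_sW_2^2(\lambda,\pi). \tag{A.5}
$$

A log-Sobolev inequality implies the Poincaré inequality, exponential decay of relative entropy, and $W_2^2\le C\,\mathrm{KL}$ [21, 23]. Together with (A.1) and (A.5), it gives the *Wasserstein decay* $W_2(\lambda P_s,\pi)\le Ce^{-cs}W_2(\lambda,\pi)$.

### A.2 The Gibbs measures and the local system

We use the following result ([12]; [13, Proposition 2.4]). For a ferromagnetic $\varphi^4$ measure on a finite set, with any real quadratic coefficient and any site-dependent external field, $\operatorname{cov}(u_i,u_j)$ lies between zero and its value at zero field.

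Call a measure proportional to $e^{h\cdot u-\rho|u|^2/2}\pi$, with $\rho\ge0$, a *tilt* of $\pi$. By the result just quoted and the Griffiths inequality, every tilt of $\nu_v$ has a matrix $\beta\operatorname{cov}(u)$ with nonnegative entries and row sums at most $\chi_N$.

A uniform bound $\operatorname{cov}(u)\preceq BI$ on the tilts of $\pi=\nu_v$ or $\mu_v$ implies a uniform log-Sobolev inequality. We recall the argument of [13, 15]. Let $\pi_\rho$ be the conditional law of $X\sim\pi$ given $\rho X+W_\rho$, where $W$ is an independent Brownian motion. This is a tilt. For $F>0$,

$$
\frac d{d\rho}\mathbb E\operatorname{Ent}_{\pi_\rho}F=-\frac12\mathbb E\frac{|\operatorname{cov}_{\pi_\rho}(F,u)|^2}{\pi_\rho(F)}\ge-B\,\mathbb E\operatorname{Ent}_{\pi_\rho}F .
$$

The last step is the entropy inequality, since the log-Laplace transform of $\pi_\rho$ has Hessian at most $BI$. At $\rho=\beta+1$ the Bakry–Émery criterion applies, and so $\operatorname{Ent}_\pi F\le\frac12e^{B(\beta+1)}\pi(|\nabla F|^2/F)$.

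We need two more static bounds. The Cramér–Rao inequality gives

$$
\beta\operatorname{cov}_{\nu_v}(u)\succeq\nu_v(\nabla^2H_v)^{-1}\succeq\operatorname{diag}\big(C+\nu_v(u_k^2)\big)^{-1}. \tag{A.6}
$$

For $\pi=\nu_v$ or $\mu_v$, integration by parts against $u_k$ and Young's inequality give

$$
\pi(u_k^4)\le C(1+|v_k|^{4/3})+C\sum_l\hat Q_{kl}\pi(u_l^2).
$$

Sum against $\kappa_0(j,k)$ and absorb the quadratic terms. This yields

$$
\pi(u_j^4)\le C\sum_k\kappa_0(j,k)(1+|v_k|^{4/3})\le C(1+\log\omega_j)^{4/3}. \tag{A.7}
$$

The last step uses $|z|^{4/3}\le CL^{4/3}(1+e^{-L}\cosh z)$ with $L=1+\log\omega_j$.

**Proof of Lemma 3.1.** We combine the log-Sobolev inequality with finite speed of propagation, as in [16]. Couple $u$ to a stationary solution $\zeta$ through the same noise. At time 1, let $u'$ equal $u$ within distance $R$ of $i$ and equal $\zeta$ elsewhere, and continue it with the same noise. By (A.1), the law of $u'(1)$ is within $W_2$-distance $CR^{D/2}$ of $\nu_v$. Wasserstein decay and (A.1) give

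$$
|\mathbb Eu_i'(s)-\nu_v(u_i)|\le CR^{D/2}e^{-cs},\qquad |u_i(s)-u_i'(s)|\le Ce^{Cs-R}.
$$

Taking $R=(C+1)s$ proves the first estimate.

For $s\ge2$, apply (A.5) at time 1 to $F=P_{s-1}u_i$. It gives $\mathbb E\Psi_{ij}(s,0)=\partial_jP_su_i\le Ce^{-cs}$. A weighted geometric mean of this bound and (A.3) proves the second estimate.

Two consequences will be used. Interpolating linearly between $u(1)$ and $\zeta(1)$, and using the last bound in (A.1), gives

$$
\max_k\mathbb E|u_k(s)-\zeta_k(s)|^2\le Ce^{-cs},\qquad s\ge1. \tag{A.8}
$$

Integrating $\frac d{ds}\nu_v(u_jP_su_i)=-\beta^{-1}\nu_v(\partial_jP_su_i)$ gives the Helffer–Sjöstrand formula [17]

$$
\beta\operatorname{cov}_{\nu_v}(u)=\int_0^\infty\mathbb E_{\nu_v}\Psi(s,0)\,ds\le C\gamma. \tag{A.9}
$$

Now take $v=-h\mathbf 1$ and $u(0)=0$. Drive two large tori by the same noise in a ball of radius $R$. Their one-site second moments are bounded uniformly in $N$, by translation invariance and Itô's formula. The comparison behind (A.1), applied inside the ball, bounds their expected difference at the center by $C_{s,h}e^{-R}$. So $\mathbb Eu_0(s)$ converges as $N\to\infty$, and by the first estimate so does $M_N(h)$.

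The derivative $M_N'(h)$ is a row sum of (A.9). By (A.4) and (A.8), it is within $Ce^{-cT}+C_Te^{-cr}$ of $\int_0^T\sum_j\mathbb E\Psi_{0j}(r+s,r)\,ds$. By (A.4), this last quantity is $C_{r,T}$-Lipschitz in $h$. Hence the $M_N'$ are bounded and equicontinuous, and the Arzelà–Ascoli theorem finishes the proof. ∎

**Proof of Lemma 3.2.** Choose $\chi'>\chi$ with $w\chi'<1$. For $w>0$ we use the Gaussian decomposition, as in [14]:

$$
\mu_v=\int\nu_{v-wz}\,\varpi(dz),\qquad \varpi(dz)\propto e^{-\beta wNz^2/2}Z(v-wz)\,dz,
$$

where $Z(v)$ normalizes $\nu_v$. For $w=0$, let $\varpi$ be a point mass. The law of total covariance gives $K=K^0+K^1$, where

$$
K^0=\int\beta\operatorname{cov}_{\nu_{v-wz}}(u)\,\varpi(dz),\qquad K^1=\beta\operatorname{cov}_\varpi\big(\nu_{v-wz}(u)\big)\succeq0 .
$$

For $w>0$, the potential of $\varpi$ has second derivative at least $\beta wN(1-w\chi')$. Also $|\partial_z\nu_{v-wz}(u_i)|\le w\chi'$. The Brascamp–Lieb inequality gives

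$$
|K^1_{ij}|\le\frac{w\chi'^2}{N(1-w\chi')}.
$$

The same computation bounds the covariance of every tilt of $\mu_v$, which proves the log-Sobolev inequality. The bounds on $K^0$ follow from (A.9), and from (A.6), Jensen's inequality and (A.7). ∎

### A.3 Proof of Proposition 3.3

**Step 1.** *For each $\theta>0$ there is $T_1\ge1$ such that, for large $N$, the frozen system satisfies $\mathbb E\Phi(T_1,0)\le\theta\kappa$ for all $v$ and all initial states.*

Let $m_*=\mu_v(\bar u)$ and $F_r(x)=N^{-1}\mathbb E_x\mathbf 1^T\Phi(r,0)\mathbf 1$. In (A.2) the walk now starts from its stationary uniform law. So (A.1) shows that $F_r$ is $C_r$-Lipschitz for $|\cdot|_N$. With $G=\sum_iu_i$, the spectral gap gives

$$
\mu_v(F_r)=N^{-1}\mu_v(\nabla P_rG\cdot\nabla G)\le e^{-cr}.
$$

For $T\ge1$, measure the macroscopic distance from equilibrium by

$$
\varrho(x)=\Big(\int_0^T\mathbb E_x|\bar u(s)-m_*|^2ds\Big)^{1/2}+\int_0^T\!\!\int_0^T\mathbb E_x|F_r(u(s))-\mu_v(F_r)|\,dr\,ds .
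$$

This function is $C_T$-Lipschitz for $|\cdot|_N$. The Poincaré inequality gives $\mu_v(\varrho)\le C_TN^{-1/2}$. By (A.1), the law of $u(1)$ is within $W_2$-distance $C\sqrt N$ of $\mu_v$. Wasserstein decay and (A.5) then give, for $s\ge1$,

$$
\mathbb E_x\varrho(u(s))\le C_T(e^{-cs}+N^{-1/2}),\qquad \operatorname{var}_x\varrho(u(s))\le C_{T,s}/N. \tag{A.10}
$$

From time $r$, compare $u$ with the local system with field $v-wm_*$. Their difference is at most $C_T\int_r^T|\bar u-m_*|$ at every site. By (A.4) and Lemma 3.1, for $r\le s\le T$,

$$
\mathbb E[\Psi(s,r)\mid\mathcal F_r]\le\big(Ce^{-c(s-r)}+\mathcal R_r\big)\gamma,\qquad \mathbb E_x\mathcal R_r\le C_T\varrho(x).
$$

Two applications of Duhamel's formula give

$$
\Phi(T,0)=\Psi(T,0)+w\int_0^T\Psi(T,s)\Pi\Psi(s,0)\,ds+w^2\iint_{0<r<s<T}\Psi(T,s)\Pi\Phi(s,r)\Pi\Psi(r,0)\,dr\,ds .
$$

Here $\mathbb E[\Pi\Phi(s,r)\Pi\mid\mathcal F_r]=F_{s-r}(u(r))\Pi$. Take conditional expectations successively, starting with the latest factor. Whenever an error $\mathcal R$ or $|F-\mu_v(F)|$ appears, bound the remaining factors by (A.3). Since $\gamma\Pi\gamma\le C\Pi$ and $w\Pi\le\kappa$, we obtain

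$$
\mathbb E_x\Phi(T,0)\le\big(CT^2e^{-cT}+C_T\varrho(x)\big)\kappa .
$$

Choose $T$ and then $\varrho_0>0$ so that the right side is at most $\kappa/(2C_0)$ when $\varrho(x)\le\varrho_0$. By (A.10), there is $s_0$ such that $\mathbb P_x(\varrho(u(s))>\varrho_0)\le C_s/N$ for all $s\ge s_0$ and large $N$.

Iterate the last display on the event that $\varrho\le\varrho_0$ at the times $s_0+lT$, $0\le l<k$. Use (A.3) on its complement. This gives

$$
\mathbb E_x\Phi(s_0+kT,0)\le\big(C_{s_0}2^{-k}+C_k/N\big)\kappa .
$$

Choose $k$ and then $N$ large.

**Step 2.** *If the full solution $u$ and the frozen solution $\tilde u$ share the initial state and the noise, then $\max_k\mathbb E|u_k(s)-\tilde u_k(s)|^2\le C_T\epsilon$ for $s\le T$.*

The point is that $C_T$ does not depend on the initial state. By (A.1) and Lemma 3.2, $\|\tilde u_k(s)-\mu_{v(0)}(u_k)\|_2\le C(1+s^{-1/2})$. With $z=u-\tilde u$, it follows that

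$$
v_k(s)-v_k(0)=\epsilon s\,\tilde u_k(s)+\epsilon\int_0^sz_k+e_k(s),\qquad \|e_k(s)\|_2\le C_T\sqrt\epsilon .
$$

The computation preceding (A.1) gives

$$
\tfrac12\tfrac d{ds}z_k^2\le(1-\tilde u_k^2/4)z_k^2+z_k(Qz)_k+|z_k|\,|v_k(s)-v_k(0)| .
$$

The one potentially large term is absorbed by $\epsilon s|\tilde u_kz_k|\le\tilde u_k^2z_k^2/4+\epsilon^2s^2$. Gronwall's inequality for $\max_k\mathbb Ez_k^2$ proves the claim.

**Step 3.** Take $\theta=1/(6C_0)$. By Steps 1 and 2 and (A.4), both systems satisfy $\mathbb E\Phi(T_1,0)\le2\theta\kappa$ for small $\epsilon$. By (A.3),

$$
[\![\Phi(T_1,0)]\!]\le(2\theta)^{1/p}C_{T_1}^{1-1/p}\le3\theta
$$

for $p$ close to 1. By the Markov property and Minkowski's inequality, each further interval of length $T_1$ multiplies the norm by at most $3\theta C_0=1/2$. Intermediate times are covered by (A.3). ∎

The proofs of (A.8) and (A.9) now apply to the frozen system. Thus (A.8) holds for it, and $K(v)=\int_0^\infty\mathbb E_{\mu_v}\Phi(s,0)\,ds$.

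### A.4 Proof of Proposition 3.4

Write $K_r$ for the matrix in (3.4) at time $r$. Since $|K|\le C\kappa$, we have $|U|\le C_\tau\kappa$ and $|dU/ds|\le C_\tau\epsilon\kappa$ surely. By (3.1),

$$
(\eta-U)(s)=-\epsilon\int_0^s\!\!\int_r^s\Phi(\sigma,r)(\eta-U)(r)\,d\sigma\,dr-\mathcal E(s),
$$

where

$$
\mathcal E(s)=\epsilon\int_0^s\Big(\int_r^s\Phi(\sigma,r)\,d\sigma-K_r\Big)U(r)\,dr .
$$

By (3.2) and Gronwall's inequality, it suffices to make $[\![\mathcal E(s)]\!]$ uniformly small.

Replace the inner integral by $B_r=\int_r^{r+T}\Phi(\sigma,r)\,d\sigma$. By Proposition 3.3, this costs $C_\tau(e^{-cT}+\epsilon)$. Next freeze $U$ on each block and discard the last incomplete block, at a cost $C_{\tau,T}\epsilon S$. By the Markov property, what remains is at most $C_\tau$ times the supremum over initial states of

$$
\Big[\!\Big[\frac1S\int_0^SB_r\,dr-K(v(0))\Big]\!\Big].
$$

By Step 2 of Section A.3 and (A.4), passing to the frozen system costs $C_{S,T}\sqrt\epsilon$.

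For the frozen system, put $B^*=\mathbb E_{\mu_v}B_0$. Then $|B^*-K|\le Ce^{-cT}\kappa$. By (A.3), (A.4) and (A.8),

$$
|\mathbb E[B_{r'}\mid\mathcal F_r]-B^*|\le C_Te^{-c(r'-r)}\kappa,\qquad r'\ge r .
$$

Also $B_r$ is $\mathcal F_{r+T}$-measurable and bounded by $C_T\kappa$. Expanding the square gives

$$
\Big\|\frac1S\int_0^S(B_r-B^*)_{ij}\,dr\Big\|_2\le C_TS^{-1/2}\kappa(i,j).
$$

Choose $T$ large, then $S$ large, then $\epsilon$ small. ∎

### A.5 Proof of Lemma 3.5

Let $\mathcal L$ be the generator of (2.1). Fix $\alpha\in(2,3)$ and put

$$
\phi_k=v_k+3\epsilon\arctan u_k,\qquad E_k=e^{|u_k|^\alpha},\qquad V_k=\cosh\phi_k+\epsilon E_k .
$$

The arctangent cancels the unbounded part of the drift of $v_k$. Indeed, $\phi_k$ has bounded diffusion coefficients and drift

$$
\frac{3\big(-\phi_k+A_0(\hat Qu)_k\big)}{1+u_k^2}+O(1).
$$

Itô's formula gives

$$
\mathcal L\cosh\phi_k\le\sum_l\hat Q_{kl}\Big[C-\frac{3(|\phi_k|-A_0|u_l|)}{1+u_k^2}\Big]\cosh\phi_k,
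$$

$$
\epsilon\mathcal LE_k\le\sum_l\hat Q_{kl}\Big[\alpha|u_k|^{\alpha-1}\Big(-\tfrac13|u_k|^3+|v_k|+A_0|u_l|\Big)+C\big(1+|u_k|^{2\alpha-2}\big)\Big]E_k .
$$

Fix $\Lambda$, and consider the expression multiplying $\hat Q_{kl}$ in the first sum.

- If $\max(|u_k|,|u_l|)^\alpha\le2|\phi_k|$, the bracket tends to $-\infty$ as $|\phi_k|\to\infty$, because $\alpha>2$.
- Otherwise $\cosh\phi_k\le\max(E_k,E_l)^{1/2}$.

In both cases the expression is at most $-\Lambda\cosh\phi_k+E_k+E_l+C_\Lambda$. Now consider the second sum.

- If $|u_k|^3\ge6(|v_k|+A_0|u_l|)$, the bracket is at most $C-c|u_k|^{\alpha+2}$.
- Otherwise $E_k\le\exp\big(C(|v_k|+|u_l|)^{\alpha/3}\big)$, where $\alpha/3<1$.

In both cases the expression is at most $-\Lambda E_k+\cosh\phi_k+E_l+C_\Lambda$.

Put $\mathcal V_j^\alpha=\sum_k\kappa_0(j,k)V_k$. Since $\kappa_0\hat Q\le C\kappa_0$ and $\Lambda$ is arbitrary, summation gives

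$$
\mathcal L\mathcal V_j^\alpha\le-\Lambda\mathcal V^\alpha_j+C_\Lambda\qquad\text{for every }\Lambda>0. \tag{A.11}
$$

It remains to remove the dependence on $u(0)$. Let $(u',v')$ start from $(0,v(0))$ with the same noise. In fast time, $Z=\max_k|u_k-u_k'|$ satisfies

$$
\dot Z\le Z-Z^3/12+\int_0^sZ .
$$

The function $7s^{-1/2}$ is a strict supersolution on $(0,1]$. Hence $|v_k-v_k'|\le14$ on this interval, and $|u_k-u_k'|\le7$ at $s=1$. At that time $\mathcal V_j^{9/4}(u,v)\le C\mathcal V_j^{5/2}(u',v')$. By (A.11), the right side has expectation at most $C\omega_j(v(0))$. Applying (A.11) again proves the lemma for $t\ge\epsilon$. For $t\le\epsilon$, use $\omega_j(v)\le C\omega_j(v')$. ∎

The constants are uniform over $\delta_2\le1$. The proof of (A.11) also works with $\cosh(\lambda\phi_k)$ for any fixed $\lambda\ge1$. For deterministic homogeneous initial data and fixed $\epsilon$, it follows that

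$$
\text{all moments of }e^{|v_k(t)|}\text{ and }e^{|u_k(t)|^{9/4}}\text{ are bounded uniformly in }t,k,N. \tag{A.12}
$$

### A.6 Summarizing argument

**Proof of Theorem 3.6.** We use the original time.

**Step 1.** *Given $\theta>0$, for every sufficiently large $\tau$ there are $b\in(0,b_0]$ and $\epsilon_0>0$ such that*

$$
\|J_{ij}(\tau)\|_p\le\theta\,\Gamma_b(i,j),\qquad\epsilon\le\epsilon_0. \tag{A.13}
$$

Let $A$ be a large constant. Call a site $k$ bad during a block of (3.4) if $\omega_k>e^{A\tau}$ at the start of the block. Let $\mathsf B(t)$ be the coordinate projection onto the bad sites. By Lemma 3.2,

$$
K^0+\lambda\mathsf B\succeq\lambda I,\qquad \lambda=c(A\tau)^{-2/3}\le1 .
$$

Let $\tilde U$ and $\tilde U^0$ be the propagators of $-(K+\lambda\mathsf B)$ and $-(K^0+\lambda\mathsf B)$. Over an elapsed time $t$, both have operator norm at most $e^{-\lambda t}$. Also $|\tilde U^0|\le e^{Ct}\gamma$. A geometric mean of these two bounds gives

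$$
|\tilde U^0_{ij}|\le e^{-\lambda t/2-2b\,\mathbf d(i,j)},\qquad b=c\lambda .
$$

In particular, the absolute row and column sums of $\tilde U^0$ are at most $C\lambda^{-D}e^{-\lambda t/2}$. Suppressing the time arguments, Duhamel's formula gives

$$
\tilde U=\tilde U^0-\int\tilde U^0K^1\tilde U^0+\iint\tilde U^0K^1\tilde UK^1\tilde U^0 .
$$

The rows and columns of $K^1$ have Euclidean norm at most $CwN^{-1/2}$. So the entries of $K^1\tilde UK^1$ are at most $Cw/N$ times the operator norm of $\tilde U$. Therefore

$$
|\tilde U(t,0)|\le C\lambda^{-2D}(1+t)^2e^{-\lambda t/2}\kappa_b .
$$

Since $\lambda\tau$ is of order $\tau^{1/3}$, the prefactor tends to zero as $\tau\to\infty$, uniformly for $t\in[\tau/2,\tau]$.

Next, $U-\tilde U=\lambda\int U\mathsf B\tilde U$. Both propagators are bounded by $e^{C\tau}\kappa$, with $C$ independent of $A$. Lemma 3.5 and Markov's inequality give

$$
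\|\mathsf B_{kk}\|_p\le\|\mathsf B_{kk}\|_q\le\big(Ce^{-A\tau}\omega_k(v(0))\big)^{1/q}.
$$

By (2.5),

$$
\|(U-\tilde U)_{ij}\|_p\le C\tau e^{(C-A/q)\tau}\,\Gamma_b(i,j).
$$

Fix $A=q(C+1)$. These estimates do not depend on the block length $S$. Take $\tau$ large and then apply Proposition 3.4. For $\xi(0)=0$ and $\eta(0)=I$, this makes $\|\eta_{ij}(t)\|_p/\Gamma_b(i,j)$ as small as desired on $[\tau/2,\tau]$.

By (3.1), Proposition 3.3 and (2.5), the same is true of $\xi(\tau)$, since the times before $\tau/2$ contribute at most $C_\tau e^{-c\tau/\epsilon}\kappa$. The derivatives with respect to $u(0)$ are small by (3.3). This proves (A.13).

**Step 2.** Suppose that, at some time $t$, we have $\mathbb E|J_{ij}(t)|\le R\,\Gamma_b(i,j)$ for every initial state. Condition at time $\tau$. The chain rule, Hölder's inequality and Lemma 3.5 give

$$
\mathbb E|J_{ij}(t+\tau)|\le RC_\Lambda\sum_k\kappa_b(i,k)\big[e^{-\Lambda\tau/q}(\omega_i+\omega_k)^{1/q}+1\big]\|J_{kj}(\tau)\|_p .
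$$

Use (3.3) with the first term in the bracket and (A.13) with the second. By (2.5), the result is at most

$$
RC_\Lambda\big(e^{(C-\Lambda/q)\tau}+\theta\big)\Gamma_b(i,j),
$$

where $C$ and $C_\Lambda$ do not depend on $\tau$ or $b$. Choose $\Lambda=q(C+1)$, then $\theta$ small, then $\tau$ large. The bound becomes $\frac12R\,\Gamma_b(i,j)$. Starting from (3.3) on $[0,\tau]$, induction proves the first assertion.

The second assertion follows from (3.3) for $t\le1$. For $t>1$, condition at time 1 in the same way and use $[\![J^u(1)]\!]\le C\epsilon$. ∎

**Proof of Theorem 2.1(a).** Let $P_t$ be the semigroup of (2.1). The Clark–Ocone formula gives

$$
\begin{aligned}
\operatorname{cov}\big(G(x(t)),G'(x(t))\big)={}&\operatorname{cov}\big(P_tG(x(0)),P_tG'(x(0))\big)\\
&+\int_0^t\mathbb E\Big[\frac{\delta_1^2}\epsilon\nabla_uP_\tau G\cdot\nabla_uP_\tau G'+\delta_2^2\nabla_vP_\tau G\cdot\nabla_vP_\tau G'\Big](x(t-\tau))\,d\tau .
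\end{aligned}
$$

We have $|\nabla_{x_k}P_\tau G|\le\sum_i\ell_i(G)\mathbb E|J_{ik}(\tau)|$, and likewise for $\partial_{u_k}$ with $J^u$. Lemma 3.5 gives $\sup_{t,k}\mathbb E\omega_k(v(t))\le C$. Since $q\ge2$, it follows that

$$
\sum_k\mathbb E[\Gamma_b(i,k)\Gamma_b(j,k)]\le C\kappa_b(i,j).
$$

The time factors in Theorem 3.6 satisfy

$$
\int_0^\infty\big[\epsilon^{-1}(e^{-c\tau/\epsilon}+\epsilon e^{-c\tau})^2+e^{-2c\tau}\big]d\tau\le C .
$$

This bounds the integral by the right side of (2.3).

For the initial term, use the identity [1, Lemma 3.2]

$$
\operatorname{cov}(F(X),F'(X))=\int_0^{\pi/2}\sin\vartheta\;\mathbb E\,\nabla F(X)\cdot\nabla F'(X\cos\vartheta+X'\sin\vartheta)\,d\vartheta,
$$

where $X,X'$ are independent standard Gaussian vectors. Both gradients are evaluated at states with the initial law, so the same estimate applies. ∎

**Proof of Theorem 2.1(b).** By symmetry $\mathbb E\bar u=0$, so (2.3) gives $N\,\mathbb E\bar u(t)^2\le C$. Fix $N$ and put $t=\epsilon s$. As $\epsilon\to0$, the activator converges to the frozen system with $v=0$, whose law converges to $\mu_0$ as $s\to\infty$. Fatou's lemma gives

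$$
\mu_0(N\bar u^2)\le C .
$$

By the Griffiths inequality, $\chi_N\le\beta\mu_0(N\bar u^2)$, so $\chi<\infty$. Lemma 3.1 now gives

$$
\log\nu_0\big(e^{z\sqrt N\bar u}\big)=\beta N\int_0^{z/(\beta\sqrt N)}M_N(h)\,dh\longrightarrow\frac{\chi z^2}{2\beta}.
$$

Thus $\sqrt N\bar u$ converges in law under $\nu_0$ to $\mathcal N(0,\chi/\beta)$. If $w\chi\ge1$, then $\nu_0(e^{\beta wN\bar u^2/2})\to\infty$ by Fatou's lemma. Hence $\mu_0(N\bar u^2\le R)\to0$ for every $R$, a contradiction. ∎

### A.7 Collective oscillations

**Proof of Lemma 3.7.** Let $\vartheta$ be much smaller than $\theta$, and take $\delta_2^2\le\vartheta$. Constants may depend on $(u^0,v^0)$.

**Step 1: a bound on the inhibitor.** Let $\mathcal V=N^{-1}\sum_kV_k$, with $\alpha=9/4$. Averaging (A.11) over $j$ gives $d\mathcal V\le(C-\mathcal V)dt+d\mathcal M$ for a martingale $\mathcal M$. By (A.12) and the Burkholder–Davis–Gundy inequality, the oscillation of $\mathcal M$ on a unit interval has sixth moment at most $C_\epsilon N^{-3}$. A union bound shows that, with probability tending to one,

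$$
N^{-1}\sum_k\cosh v_k(t)\le R\qquad\text{for all }t\le N^2+3. \tag{A.14}
$$

Here $R$ is independent of $\epsilon,\delta_2,\vartheta$.

**Step 2: one frozen block.** Start the frozen system $\tilde u$ from any state whose inhibitor $v$ satisfies the bound in (A.14). Put $v^\perp=v-\bar v$ and $\tilde m(s)=\mathbb E\langle\mathbf 1,\tilde u(s)\rangle_N$. By (A.1) and (A.7),

$$
N^{-1}\sum_k\mathbb E\tilde u_k(s)^4\le C(1+s^{-2}). \tag{A.15}
$$

By (A.1) and (A.5), the relative entropy of $\tilde u(1)$ with respect to $\mu_v$ is at most $CN$. The Cauchy–Schwarz inequality bounds $\tilde m'(s)^2$ by $C/N$ times the entropy dissipation. Hence $\int_1^\infty\tilde m'(s)^2ds\le C$. Let $\tilde m_\pm(s)$ be the extrema of $\tilde m$ over $[s-T,s]$. Then

$$
\int_{T+1}^\infty(\tilde m_+-\tilde m_-)^2ds\le CT^2 .
$$

For large $S$, all of $[0,S]$ outside a set of measure $\vartheta S$ therefore consists of times $s\ge T+1$ with $\tilde m_+-\tilde m_-\le\vartheta$.

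By (A.5), the spatial average of $\tilde u$ has variance at most $C_S/N$. So each $\tilde u_k$ is within $C_SN^{-1/2}$ in $L^1$ of the local system with deterministic field $v-w\tilde m(s)$. That system preserves order. Compare it on $[s-T,s]$ with constant fields, and apply Lemma 3.1. If $T$ is large in terms of $\vartheta$, then for large $N$,

$$
\nu_{v-w\tilde m_-(s)}(u_k)-\vartheta\le\mathbb E\tilde u_k(s)\le\nu_{v-w\tilde m_+(s)}(u_k)+\vartheta,\qquad T+1\le s\le S. \tag{A.16}
$$

For bounded $h$, interpolate the field between $\bar v-h$ and $v-h$. The mean in a constant field is constant in space. So (A.6), (A.7) and the Cauchy–Schwarz inequality give

$$
\langle v^\perp,\nu_{v-h}(u)\rangle_N\le-c\Big(N^{-1}\sum_k|v_k^\perp|\Big)^2\le-c|v^\perp|_N^6 .
$$

The last step is Hölder's inequality with the fourth moment bound from (A.14). Combining this with (A.15) and (A.16), for large $S$ we obtain

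$$
\int_0^S\langle v^\perp,\mathbb E\tilde u(s)\rangle_N\,ds\le S\big(-c|v^\perp|_N^6+C\vartheta\big). \tag{A.17}
$$

**Step 3: concentration.** Outside an event of probability $e^{-c'N}$, where $c'>0$ may depend on all the chosen parameters, we have

$$
\sup_{1\le s\le S}|\langle\mathbf 1,\tilde u\rangle_N-\tilde m|\le\vartheta,\qquad \int_0^S\langle v^\perp,\tilde u-\mathbb E\tilde u\rangle_N\le\vartheta,\qquad \int_0^S|\tilde u|_N\le CS,
$$

$$
\sup_{s\le S}|W'|_N\le3\sqrt S,\qquad \sup_{s\le S}\big(|\langle v^\perp,W'\rangle_N|+|\langle\mathbf 1,W'\rangle_N|\big)\le\sqrt\epsilon\,\vartheta .
$$

Indeed, each left side is a $C_SN^{-1/2}$-Lipschitz function of the noise in the Cameron–Martin norm, so Gaussian concentration applies. Only the mean of the first needs comment. The spatial average has variance $O(1/N)$ at each time, its drift is bounded in $L^{4/3}$ on $[1,S]$ by (A.15), and its martingale part is $O(N^{-1/2})$. A finite grid of times shows that this mean tends to zero, uniformly in the starting state.

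When these bounds hold, Gronwall's inequality gives

$$
|u(s)-\tilde u(s)|_N+|v(s)-v(0)|_N\le C_S\sqrt\epsilon,\qquad s\le S. \tag{A.18}
$$

By the Markov property and a union bound, we may assume all these estimates for the blocks starting at every integer fast time up to $(N^2+2)/\epsilon$. This proves (i), (iii) and the bound on $y(1)-y(0)$.

**Step 4: the inhibitor stays nearly homogeneous.** Put $X=|v^\perp|_N^2$. Expand the square over one block, and use (A.17), (A.18) and Step 3. This gives

$$
X(S)-X(0)\le\epsilon S\big(-cX(0)^3+C\vartheta+C\delta_2^2+C_S\sqrt\epsilon\big).
$$

Initially $X=0$. For small $\epsilon$, induction over consecutive blocks and (A.18) give $X\le C\vartheta^{1/3}$ throughout.

The covariance bound for $\nu$ gives $|\nu_{v-h}(\bar u)-M_N(h-\bar v)|\le C|v^\perp|_N$. Average (A.16) over $k$, and use Step 3 and the convergence of $M_N$ to the Lipschitz function $M$. This proves (ii) with error $C\vartheta^{1/6}\le\theta$. ∎

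**Proof of Lemma 3.8.** Constants may depend on $\epsilon$ and $\delta_2$. Write (2.1) as $dx=\mathbf f(x)dt+\Sigma\,dW$. The matrix $\Sigma$ is diagonal and invertible, and $\nabla\mathbf f+\nabla\mathbf f^T\preceq CI$. By (A.12), $\mathbb E|\mathbf f(x(t))|^2\le CN$.

For $\tau\in[0,t]$, put $F_\tau=P_{t-\tau}\bar v$. Let $Z_\tau$ and $\mathsf H_\tau$ be its gradient and Hessian at $x(\tau)$. Since $\mathcal L\bar v=\bar u+a$, we have $\mathbb E\bar u(t)+a=\mathbb E\,\mathcal LF_\tau(x(\tau))$ for every $\tau$. The Cauchy–Schwarz inequality gives

$$
|\mathbb E\bar u(t)+a|^2\le CN\,\mathbb E\big(|Z_\tau|^2+\|\mathsf H_\tau\|_F^2\big),
$$

where $\|\cdot\|_F$ is the Frobenius norm. The Itô isometry gives $\int_0^t\mathbb E|Z_\tau|^2d\tau\le C\operatorname{var}\bar v(t)\le C$. Moreover, $Z$ is bounded on $[0,t]$ and solves $dZ=-\nabla\mathbf f^TZ\,d\tau+\mathsf H\Sigma\,dW$. Itô's formula for $|Z|^2$, with stopping, yields

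$$
\int_0^t\mathbb E\|\mathsf H_\tau\|_F^2d\tau\le C|\nabla\bar v|^2+C\int_0^t\mathbb E|Z_\tau|^2d\tau\le C .
$$

Integrating the first inequality over $\tau$ finishes the proof. ∎

**Proof of Theorem 2.2.** By (2.4), there are $\varkappa>1/w$ and $z_0>0$ with $f(z)/z\ge\varkappa$ for $0<|z|\le z_0$. Put $m_0=z_0/(2w)$. Since $y(0)\ne0$, we can choose

$$
0<y_0<|y(0)|/2\qquad\text{with}\qquad \varkappa y_0\le(w\varkappa-1)m_0/2 .
$$

Put $m_1=y_0/(8w)<m_0$ and $n_0=\lceil16(m_0+m_1)/(\varkappa y_0)\rceil+1$.

Apply Lemma 3.7 with $\theta$ small in terms of these constants and $C_*$, and with $S\ge4n_0T$. Decrease $\epsilon_0$ so that $y$ changes by less than $y_0/8$ in fast time $S$. We work on the event of that lemma, and call the times in (iii) *calm*.

**Step 1: locking onto a branch.** Suppose that $m_+(s)\le z$, that $y\ge\underline y$ on $[s,s']$, and that $f(wz-\underline y)+\theta<z$. By (ii) and continuity, $m\le f(wz-\underline y)+\theta$ on $[s,s']$. Our choice of constants gives

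$$
f(wz-y_0/4)+\theta\le z-\varkappa y_0/16\quad(-m_0\le z\le m_1),\qquad f(-wm_0+y_0)+\theta<-m_0 .
$$

The first inequality lowers the bound on $m$ by a fixed amount in each window, and the second preserves the bound $-m_0$. Hence:

> If $m_+(s)\le m_1$ and $y(s)\ge y_0/2$, then $m\le-m_0$ from time $s+n_0T$ until $y$ next reaches $-y_0$.

The same holds with all signs reversed.

**Step 2:** *$|m|\ge m_0$ whenever $|y|\le y_0/2$.* We have $|y(1)|>y_0$. Consider an excursion of $y$ into $(-y_0,y_0)$, say from above, and its first passage from $y_0$ to $3y_0/4$. This passage contains a complete block over which $y$ decreases. By (i), $\int m\le\theta$ on that block.

By (i) and (iii), the block contains a calm time with $m\le C\theta$, and therefore $m_+\le m_1$. Step 1 then gives $m\le-m_0$, starting before $y$ reaches $y_0/2$ and lasting for the rest of the excursion. Excursions from below are symmetric.

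**Step 3: conclusion.** Let $s$ be calm with $|m(s)|\le m_1/2$. Step 2 gives $|y(s)|>y_0/2$, and Step 1 then gives $|m|\ge m_0$ on $[s+n_0T,s+S]$. Within one block, such times $s$ therefore have measure at most $n_0T\le S/4$. It follows that $|m|>m_1/2$ on at least half of every block.

Return to the original time. For small $\epsilon$, every unit interval satisfies $\int|m|\,dt\ge m_1/6$ and $\int m^2dt\ge m_1^2/12$. By (i), $|\int m\,dt|\le C+\theta L$ over any interval of length $L$, omitting the initial layer $[0,\epsilon]$. For small $\theta$ and large $L$, the positive and negative parts of $m$ each have integral at least $Lm_1/24$. This proves (a).

Finally, $\int_{N^2}^{N^2+1}\mathbb Em^2\,dt\ge(1-o(1))m_1^2/12$. On the same interval, Lemma 3.8 gives $(\mathbb Em)^2=O(1/N)$. This proves (b). ∎
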